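# Online One-Step Estimation with a Rate for Only One Nuisance Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online one-step estimator of a pathwise differentiable parameter whose efficient influence curve depends on two unknown functions, $Q$ and $G$. Van der Laan and Lendle (2014) proved that it is efficient if its average second order remainder is negligible. This is normally ensured by learning both functions fast enough.

We show that, on a convex model, a rate for $Q$ alone suffices. Take any algorithm for learning $Q$ that can be run on simulated data. We construct from it inputs to the online one-step estimator that give efficiency whenever the algorithm's cumulative squared error, on $N$ observations simulated from the true $Q$, is $o(\sqrt N/\log N)$. No function class is specified for $Q$, and no model, learner or rate is needed for $G$. A weighted version remains asymptotically normal when $G$ is unknown and changes adaptively without converging.

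The threshold is exact: with $O(\sqrt N/\log N)$ in its place there need not exist any efficient estimator, online or not. Our construction is recursive but not computationally fast. We show that this is unavoidable if pseudorandom functions exist.

## 1 Introduction

Observations $O_1,O_2,\ldots$ arrive one at a time, and after each we want an efficient estimate of a parameter $\Psi$ and a confidence interval. Suppose that the efficient influence curve $D^*(Q,G)$ involves two unknown functions, such as an outcome regression $Q$ and a treatment mechanism $G$. The online one-step estimator of van der Laan and Lendle (2014) averages the terms $\Psi(Q_t)+D^*(Q_t,G_t)(O_t)$, where $(Q_t,G_t)$ is computed before $O_t$ is seen. Its error is a martingale average plus an average $\bar R_n$ of second order remainders.

Their Theorem 1 gives efficiency on the assumptions that $\bar R_n=o_P(n^{-1/2})$ and that the conditional variances stabilize. Their Theorem 7 extends this to known adaptive designs. The learners may be arbitrary, but the remainder assumption must then be verified. With errors $n^{-\gamma_Q}$ and $n^{-\gamma_G}$, one usually requires $\gamma_Q+\gamma_G>1/2$, and also $\gamma_Q>1/4$ unless the parameter is doubly robust.

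We keep the estimator and the arbitrary learner, and remove the condition on $G$. We ask that the learner of $Q$ can be run on simulated data, as a regression algorithm can be run on uniform covariates with Gaussian noise. Let $\Lambda_N$ be its median cumulative squared error over $N$ observations simulated from the true $Q_0$. Under the regularity conditions of Section 2, we construct a sequence $(Q_t,G_t)$ that satisfies the remainder assumption whenever

$$\Lambda_N=o(\sqrt N/\log N).\tag{1}$$

The construction does not use $Q_0$ or the rate, and (1) is needed only at the single function $Q_0$. It holds if the root mean squared error is $o(n^{-1/4}(\log n)^{-1/2})$. In exponents the requirement becomes $\gamma_Q>1/4$, or $\max(\gamma_Q,\gamma_G)>1/4$ for a doubly robust parameter. With suitable weights, the stabilization assumption and knowledge of the design can be dropped as well.

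The proof has two parts. First, we take $(Q_t,G_t)$ from a forecast of the distribution of $O_t$. Up to a term that is quadratic in the error of $Q_t$, the remainder is then a forecast error in a direction determined by $Q_0$. A forecaster can control such errors in all directions that have enough prior mass. Second, a learner that is fed data generated from its own estimates defines a prior, and this prior has enough mass near every $Q_0$ that the learner can learn.

### 1.1 Organization of the article

The next subsection reviews related work, and Section 2 sets up the problem. Section 3 states and proves the main theorem. Section 4 verifies its conditions for the counterfactual mean under a dynamic treatment. Section 5 shows that the threshold (1), the use of simulated data and the computational cost are all necessary. Section 6 is a discussion, and the Appendix proves the lower bounds.

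### 1.2 Review of literature on the second order remainder

Weighting the online one-step estimator by inverse conditional standard deviations appears in Luedtke and van der Laan (2016), and in Hadad et al. (2021) for adaptive experiments. Leiner et al. (2026) treat general smooth functionals. They allow overlap to decay, which we do not, but they assume known assignment probabilities and rate conditions on the nuisance estimators. Deshpande et al. (2018) do without assignment probabilities in linear models, as do Shen et al. (2026) under a stability condition. Lin et al. (2023) raise the question of doing without them in semiparametric models.

The closest results concern offline estimation from i.i.d. data. Hirshberg and Wager (2021) estimate linear functionals of a regression efficiently, with no rate for the weights, by balancing over a Donsker class. Gu et al. (2026) treat partially linear models and linear functionals. They obtain a remainder equal to the approximation error of a given function class plus its squared critical radius; see also Gu (2026) and Hu and Simchi-Levi (2026). The principle that one simple nuisance function can suffice is thus already known. These estimators, however, optimize over a specified class whose complexity is controlled. Our theorem needs only the performance of an algorithm at $Q_0$, and it covers nonlinear parameters and unknown adaptive designs. Calibration methods (van der Laan, Luedtke and Carone, 2024) accept arbitrary learners, but put further conditions on the fitted functions.

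If one is given only fitted functions and bounds on their errors, the product of rates cannot be improved (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). We avoid these lower bounds by rerunning the algorithm. Higher order estimators (Liu et al., 2017) go below the rate $n^{-1/4}$ by using Hölder structure, which we do not assume.

Our Theorem 2 is a version of randomized defensive forecasting (Foster and Vohra, 1998; Sandroni, 2003; Vovk et al., 2005; Vovk, 2007). Generating data from a learner's own predictions is the predictive resampling of Fong et al. (2023), and we analyze it with the information chain rule used by Barron (1987). Chaining over priors appears in Audibert and Bousquet (2007). To our knowledge, their use to control the one-step remainder is new, as is the threshold (1).

## 2 Formulation of the estimation problem

Let $\mathcal M$ be a model for one observation. Let $\Psi:\mathcal M\to\mathbb R^r$ have efficient influence curve $D^*(P)$, with covariance matrix $\Sigma(P)$. We write $Pf=\int f\,dP$, $\|f\|_P$ for the $L^2(P)$ norm, and $\|P-P'\|=\sup_E|P(E)-P'(E)|$. All maps are assumed jointly measurable. Suppose that

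$$\phi_P\equiv\Psi(P)+D^*(P)=\phi(Q(P),G(P)),$$

where $\phi(Q,G)$ is defined for $Q$ in a set $\mathcal Q\supseteq Q(\mathcal M)$ and for $G\in G(\mathcal M)$. The remainder is

$$R(Q,G;P)=P\phi(Q,G)-\Psi(P).$$

Errors in $Q$ are measured by pseudometrics $d_P$, $P\in\mathcal M$, all bounded by one pseudometric $d$. In the examples these are $L^2$ distances.

**The data.** Given the past $\mathcal F_{t-1}$, the observation $O_t$ has an unknown distribution $P_{0,t}\in\mathcal M$. We call $(P_{0,t})$ a *design for* $(Q_0,\psi_0)$ if, for nonrandom $Q_0\in\mathcal Q$ and $\psi_0$,

$$d_{P_{0,t}}(Q(P_{0,t}),Q_0)=0,\qquad\Psi(P_{0,t})=\psi_0\qquad\text{for all }t.$$

Thus $G(P_{0,t})$ may depend on the past in any way. Independent sampling from one $P_0$ is a special case. Batches are processed one observation at a time.

**The learner.** A *simulator* is a known family of distributions $\Gamma_q$, $q\in\mathcal Q$, on some sample space. A *learner* is any sequence of maps $\tilde Q_t=\tilde Q_t(Z_1,\ldots,Z_{t-1})\in\mathcal Q$. We define $\Lambda_N=\Lambda_N(Q_0)$ as the smallest median of

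$$\sum_{t=1}^Nd(\tilde Q_t,Q_0)^2$$

when the $Z_t$ are i.i.d. from $\Gamma_{Q_0}$. It is nondecreasing in $N$ and at most twice the mean. Condition (1) holds if this sum is $o_P(\sqrt N/\log N)$.

**Regularity conditions.** For a known $B\ge1$ and all $P,Q,Q',G$:

- **(A1)** $\mathcal M$ is convex. Its members have uniformly integrable densities with respect to a probability measure $\mu$ on a countably generated space.
- **(A2)** $|\phi(Q,G)|\le B$ and $\Sigma(P)\succeq B^{-2}\mathrm{Id}$.
- **(A3)** $\|\phi(Q,G)-\phi(Q',G)\|_P\le Bd_P(Q,Q')$, and
$$R(Q(P),G;P)=0,\qquad|R(Q,G(P);P)|\le Bd_P(Q,Q(P))^2.$$
- **(A4)** There are functions $L(Q,Q')=-L(Q',Q)$ of the observation such that $\|L(Q,Q')\|_P\le Bd_P(Q,Q')$ and
$$PL(Q,Q')\ge B^{-1}d_P(Q,Q')^2-Bd_P(Q',Q(P))^2.$$
- **(A5)** $\mathrm{KL}(\Gamma_Q\,\|\,\Gamma_{Q'})\le Bd(Q,Q')^2$.

The identity in (A3) is the familiar unbiasedness of an influence curve over a convex nuisance model (Bickel, 1982). Double robustness is not required. Condition (A4) holds for the differences of any loss function that is Lipschitz in $L^2(P)$ and has excess risk comparable to $d_P(Q,Q(P))^2$.

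## 3 Online one-step estimator

A *forecaster* uses the past observations and forecasts to choose a distribution $\nu_t$ on $\mathcal M$, and then draws a forecast $P_t\sim\nu_t$. The draw is private: given $\mathcal F_{t-1}$, the forecast $P_t$ and the observation $O_t$ are independent. Both belong to $\mathcal F_t$. Put $Q_t=Q(P_t)$, $G_t=G(P_t)$ and $\phi_t=\phi(Q_t,G_t)$.

Let $w(P)=\Sigma(P)^{-1/2}$. For $v\in\{\mathrm{Id},w\}$ put $v_t=v(P_t)$, $\bar v_n=n^{-1}\sum_{t\le n}v_t$ and

$$\psi_n^v=\bar v_n^{-1}\,\frac1n\sum_{t=1}^nv_t\phi_t(O_t).$$

The choice $v=\mathrm{Id}$ is the estimator of van der Laan and Lendle. With $R_t=R(Q_t,G_t;P_{0,t})$ and $\bar R_n^v=n^{-1}\sum_{t\le n}v_tR_t$, we have

$$\sqrt n\,\bar v_n(\psi_n^v-\psi_0)=\frac1{\sqrt n}\sum_{t=1}^nv_t\{\phi_t(O_t)-P_{0,t}\phi_t\}+\sqrt n\,\bar R_n^v.\tag{2}$$

**Theorem 1**

**Definitions:** *For $n\ge2$ let $a=\lceil\log_2n\rceil$, $\ell_k=\Lambda_{2^k}+\log(k+1)$, and*

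$$\rho_n=\inf_{b\ge a}\Big\{\sum_{k=a}^b2^{-k/2}\ell_k+\big(n2^{-b}\Lambda_{2^b}\big)^{1/2}\Big\}.$$

**Assumptions:** *Conditions (A1)–(A5) hold. The learner is arbitrary.*

**Conclusion:** *There is one forecaster with the following properties, for every $(Q_0,\psi_0)$ and every design for it.*

*(i) For a constant $C$ depending only on $B$ and $r$, all $n\ge2$ and both choices of $v$,*

$$\sqrt n\,E|\bar R_n^v|\le C\rho_n.$$

*Condition (1) implies $\rho_n\to0$.*

*(ii) If $\rho_n\to0$, then*

$$\sqrt n\,\bar w_n(\psi_n^w-\psi_0)\Rightarrow N(0,\mathrm{Id}).$$

*The convergence is uniform over designs, and over any set of $Q_0$ on which $\rho_n\to0$ uniformly.*

*(iii) Suppose also that $n^{-1}\sum_{t\le n}\|P_{0,t}-P_\infty\|\to0$ in probability for a nonrandom $P_\infty\in\mathcal M$. Suppose that $\|\phi_P-\phi_{P_\infty}\|_{P_\infty}\to0$ as $\|P-P_\infty\|\to0$. Then, for both choices of $v$,*

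$$\sqrt n(\psi_n^v-\psi_0)=\frac1{\sqrt n}\sum_{t=1}^n\{D^*(P_\infty)(O_t)-P_{0,t}D^*(P_\infty)\}+o_P(1)\Rightarrow N(0,\Sigma(P_\infty)).$$

*In particular, both estimators are asymptotically efficient under i.i.d. sampling from $P_\infty$.*

**Estimation of the variance:** *Under the conditions of (iii), $\bar w_n^{-2}\to\Sigma(P_\infty)$ in probability.*

For example, suppose that the learner has root mean squared error $O(n^{-\gamma})$ with $1/4<\gamma<1/2$. Letting $b\to\infty$ gives $E|\bar R_n^v|=O(n^{-2\gamma})$. This is the order one would obtain if $G$ could be learned as fast as $Q$.

### 3.1 Forecasts that pass a family of tests

A *test* $f$ assigns to each possible forecast $P$ a real function $f(P)$ of the observation, square integrable under every member of $\mathcal M$. It may also depend on time and on past observations. We write $f_t=f(P_t)$.

**Theorem 2** *Assume (A1), and let $\pi$ be a probability distribution on an indexed family of tests. There is a forecaster with the following property. Let $P_{0,t}\in\mathcal M$ be any predictable sequence, and let $U$ be a set of indices with $\pi(U)>0$. If $f$ is drawn from $\pi(\cdot\mid U)$, independently of the data and the forecasts, then for every $n$*

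$$E\Big[\sum_{t=1}^n\big\{(P_{0,t}-P_t)f_t-5(P_{0,t}+P_t)f_t^2\big\}\Big]_+\le\log\frac1{\pi(U)}+3.\tag{3}$$

**Proof.** Let $\mathrm{cl}(y)$ be $y$ clipped to $[-1/4,1/4]$, and put

$$S_f(P,o)=1+\mathrm{cl}(f(P)(o))-P\,\mathrm{cl}(f(P))\in[1/2,3/2].$$

Start from $\pi_0=\pi$ and update by

$$\pi_t(df)\propto S_f(P_t,O_t)\,\pi_{t-1}(df).\tag{4}$$

Let $\bar S_t(P)=\int S_f(P,\cdot)\,\pi_{t-1}(df)$, so that $P\bar S_t(P)=1$.

Fix a countable set $\mathcal M_0=\{P^{(1)},P^{(2)},\ldots\}\subseteq\mathcal M$ that is dense in total variation. By (A1) and the Dunford–Pettis theorem, the $L^1(\mu)$ closure $\bar{\mathcal M}$ of the model is convex and weakly compact. Since $P'\bar S_t(P)\le1+\|P'-P\|$, the weakly open sets

$$\{P':P'\bar S_t(P)<1+2^{-t-1}\},\qquad P\in\mathcal M_0,$$

cover $\bar{\mathcal M}$. Take a finite subcover. The minimax theorem gives a distribution $\nu$ on its indices with $\sum_P\nu(P)P'\bar S_t(P)\le1+2^{-t-1}$ for all $P'\in\bar{\mathcal M}$. Hence some finitely supported $\nu$ with rational weights satisfies

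$$\sup_{P'\in\mathcal M}\sum_P\nu(P)\,P'\bar S_t(P)\le1+2^{-t}.$$

Let $\nu_t$ be the first such $\nu$ in a fixed enumeration. This choice is measurable, since the supremum may be taken over $\mathcal M_0$.

The process $K_n=\int\prod_{t\le n}S_f(P_t,O_t)\,\pi(df)$ satisfies $E(K_t\mid\mathcal F_{t-1})\le(1+2^{-t})K_{t-1}$, so $EK_n\le e$. For $f\sim\pi(\cdot\mid U)$ and $S_t=S_f(P_t,O_t)$, it follows that $E\prod_{t\le n}S_t\le e/\pi(U)$.

Let $z_t$ be the summand in (3), and let $x=\mathrm{cl}(f_t)-P_t\mathrm{cl}(f_t)$. We have $(1+x)^{-1}\le1-x+2x^2$ and $P_{0,t}x^2\le2(P_{0,t}+P_t)f_t^2$. Also $|y-\mathrm{cl}(y)|\le y^2$ for all real $y$. Therefore

$$E(S_t^{-1}\mid f,\mathcal F_{t-1},P_t)\le1-z_t\le e^{-z_t}.$$

With $Z=\sum_{t\le n}z_t$, this gives $E(e^Z/\prod_tS_t)\le1$. By the Cauchy–Schwarz inequality, $Ee^{Z/2}\le\{e/\pi(U)\}^{1/2}$. Jensen's inequality now gives

$$EZ_+\le2\log(1+Ee^{Z/2})\le\log\{1/\pi(U)\}+1+2\log2.\qquad\square$$

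Suppose that the tests $\kappa h$ and $-\kappa h$ are both available, through sets of the same mass $\pi(U)$. Then (3) gives

$$E\Big|\sum_{t\le n}(P_{0,t}-P_t)h_t\Big|\le\frac2\kappa\Big\{\log\frac1{\pi(U)}+3\Big\}+10\kappa\,E\sum_{t\le n}(P_{0,t}+P_t)h_t^2.\tag{5}$$

### 3.2 A prior generated by the learner

Run the learner on its own output, by drawing $Z_t\sim\Gamma_{\tilde Q_t}$ successively for $t=1,2,\ldots$. Let $\Pi_k$ be the distribution of $\tilde Q_t$ in this run, with $t$ independent and uniform on $\{1,\ldots,2^k\}$. This distribution involves neither $Q_0$ nor the data.

**Theorem 3** *Assume (A5). For every $Q_0\in\mathcal Q$, the set $V_k=\{q:d(q,Q_0)^2\le2^{1-k}\Lambda_{2^k}\}$ satisfies*

$$\Pi_k(V_k)\ge\tfrac18\exp(-2B\Lambda_{2^k}).$$

**Proof.** Let $N=2^k$, and let $\mathbb S$ be the law of $(Z_1,\ldots,Z_N)$ in the run just described. Define a second law $\mathbb H$ by drawing $Z_t$ from $\Gamma_{Q_0}$ if $\sum_{s\le t}d(\tilde Q_s,Q_0)^2\le\Lambda_N$, and from $\Gamma_{\tilde Q_t}$ otherwise. This criterion depends only on $Z_1,\ldots,Z_{t-1}$. The chain rule and (A5) give $\mathrm{KL}(\mathbb H\,\|\,\mathbb S)\le B\Lambda_N$.

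On the event $\mathcal E=\{\sum_{t\le N}d(\tilde Q_t,Q_0)^2\le\Lambda_N\}$, the law $\mathbb H$ agrees with i.i.d. sampling from $\Gamma_{Q_0}$. Hence $\mathbb H(\mathcal E)\ge1/2$. By the data processing inequality,

$$B\Lambda_N\ge\mathbb H(\mathcal E)\log\{1/\mathbb S(\mathcal E)\}-\log2,$$

so $\mathbb S(\mathcal E)\ge\frac14e^{-2B\Lambda_N}$. On $\mathcal E$, at least half of $\tilde Q_1,\ldots,\tilde Q_N$ lie in $V_k$. $\square$

### 3.3 Proof of Theorem 1

**The tests.** Draw $k\ge1$ with probability $1/\{k(k+1)\}$. Given $k$, draw independently $q\sim\Pi_k$, $q'\sim\Pi_{k-1}$, $j$ uniform on $\{1,\ldots,k\}$, and $c$ uniform on $2^{-k}\mathbb Z^r\cap[-B,B]^r$. Then choose uniformly one of the following six types. Where relevant, choose also a sign, a coordinate or matrix entry, and $v\in\{\mathrm{Id},w\}$ uniformly.

1. $L(Q(P),q)/(10B^3)$.
2. $\pm$ a coordinate of $v(P)\{\phi_P-\phi(q,G(P))\}$.
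3. $\pm2^{j/2}$ times a coordinate of $v(P)\{\phi(q',G(P))-\phi(q,G(P))\}$.
4. $2^{-k/2}(c-\Psi(P))^\top\phi_P$.
5. $\pm2^{-k/2}$ times an entry of $w(P)D^*(P)D^*(P)^\top w(P)$.
6. $2^{-k/2}\,1\{dP^{(j)}/d\mu>dP/d\mu\}$.

This defines $\pi$, and we use the forecaster of Theorem 2. By (A2), the eigenvalues of $v(P)$ lie in $[B^{-1},B]$.

Fix $n\ge2$ and $b\ge a$. Sums over $t$ run from $1$ to $n$. For the analysis only, draw $q_k\sim\Pi_k(\cdot\mid V_k)$ for $a\le k\le b$, independently of each other and of everything else.

We apply Theorem 2 to tests of types 1–3 with $q=q_k$ and, for type 3, $q'=q_{k-1}$. The set $U$ fixes the discrete choices that the test uses and requires $q\in V_k$ and, for type 3, $q'\in V_{k-1}$. By Theorem 3 and the monotonicity of $\Lambda_N$,

$$\log\{1/\pi(U)\}+3\le C\ell_k.$$

For a single test of type 4, 5 or 6 with $k=a$, the corresponding bound is $C\log n$.

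**Step 1: the forecasts learn $Q_0$.** Let

$$e_t^2=d_{P_{0,t}}(Q_t,q_a)^2+d_{P_t}(Q_t,q_a)^2.$$

Apply (A4) under $P_{0,t}$ and under $P_t$, recalling that $Q_t=Q(P_t)$:

$$(P_{0,t}-P_t)L(Q_t,q_a)=P_{0,t}L(Q_t,q_a)+P_tL(q_a,Q_t)\ge B^{-1}e_t^2-Bd(q_a,Q_0)^2.$$

Also $(P_{0,t}+P_t)L(Q_t,q_a)^2\le B^2e_t^2$. For the test of type 1, the summand in (3) is therefore at least

$$\frac1{10B^3}\Big\{\frac{e_t^2}{2B}-Bd(q_a,Q_0)^2\Big\}.$$

Since $nd(q_a,Q_0)^2\le2\ell_a$, we obtain $E\sum_te_t^2\le C\ell_a$. By the triangle inequality,

$$E\sum_t\big\{d_{P_{0,t}}(Q_t,Q_0)^2+d_{P_t}(Q_t,Q_0)^2\big\}\le C\ell_a.\tag{6}$$

**Step 2: the remainder is a forecast error.** Condition (A3) gives $P_{0,t}\phi(Q_0,G_t)=\psi_0$. Since also $P_t\phi_t=\Psi(P_t)$, we have the identity

$$R_t=(P_{0,t}-P_t)\{\phi(Q_t,G_t)-\phi(Q_0,G_t)\}-R(Q_0,G_t;P_t).\tag{7}$$

The last term is a remainder under the forecast, for which $G_t$ is the correct nuisance parameter. By (A3) its norm is at most $Bd_{P_t}(Q_0,Q_t)^2$. By (6), these terms contribute at most $C\ell_a$ to $E|\sum_tv_tR_t|$.

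Write the difference in braces as

$$\{\phi(Q_t,G_t)-\phi(q_a,G_t)\}+\sum_{k=a+1}^b\{\phi(q_{k-1},G_t)-\phi(q_k,G_t)\}+\{\phi(q_b,G_t)-\phi(Q_0,G_t)\}.$$

We multiply by $v_t$, apply $P_{0,t}-P_t$, sum over $t$, and bound the expected norm of each part.

For the first part, (5) with the tests of type 2 gives $C(\ell_a+E\sum_te_t^2)\le C\ell_a$.

For the $k$-th link we have $d(q_{k-1},q_k)^2\le C2^{-k}\ell_k$. Use (5) with the tests of type 3 and $j=k-a$. Since $n\le2^a$, this gives

$$C\{2^{-j/2}\ell_k+2^{j/2}n2^{-k}\ell_k\}\le C2^{(a-k)/2}\ell_k.$$

The last part contributes at most $Cn(2^{-b}\Lambda_{2^b})^{1/2}$, directly by (A3).

Adding these bounds and dividing by $\sqrt n$ proves the inequality in (i). Under (1), $2^{-k/2}\ell_k=o(1/k)$, and the choice $b=2a$ shows that $\rho_n\to0$. Finally, $|R_t|\le Bd_{P_{0,t}}(Q_t,Q_0)$ by (A3), so (6) also gives

$$E\sum_t|R_t|^2\le C\ell_a\le C\sqrt n\,\rho_n.\tag{8}$$

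**Step 3: the variances stabilize.** Put $m_t=P_{0,t}D^*(P_t)=\psi_0+R_t-\Psi(P_t)$. Take $k=a$ and a grid point $c$ with $|c-\psi_0|\le\sqrt r\,2^{-a}$. Then

$$(P_{0,t}-P_t)(c-\Psi(P_t))^\top\phi_t=(m_t-R_t+c-\psi_0)^\top m_t\ge\tfrac12|m_t|^2-|R_t|^2-|c-\psi_0|^2.$$

The test of type 4 therefore gives

$$E\sum_t|m_t|^2\le C\Big(\sqrt n\log n+E\sum_t|R_t|^2\Big).$$

The variables $\xi_t=w_t\{\phi_t(O_t)-P_{0,t}\phi_t\}$ are bounded and have mean zero given $(\mathcal F_{t-1},P_t)$. Their conditional covariances are

$$\Omega_t=P_{0,t}\{w_tD^*(P_t)D^*(P_t)^\top w_t\}-w_tm_tm_t^\top w_t.$$

The matrix in braces has mean $\mathrm{Id}$ under $P_t$. By (5) with the tests of type 5, and by (8),

$$E\Big|\frac1n\sum_t\Omega_t-\mathrm{Id}\Big|\le C\,\frac{\log n+\rho_n}{\sqrt n}.$$

We now use the martingale central limit theorem in the following form. If the average conditional covariance of a uniformly bounded martingale difference array tends in probability to a constant $\Omega$, then its sum divided by $\sqrt n$ tends in distribution to $N(0,\Omega)$. This is Corollary 3.1 of Hall and Heyde (1980) and the remarks after it, with the Cramér–Wold device.

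Together with (2) and (i), this proves (ii). The argument applies along any sequence of designs and functions $Q_0$ with $\rho_n\to0$, which gives the uniformity.

**Step 4: efficiency.** For the indicator $h$ in a test of type 6,

$$(P_{0,t}-P_t)h_t\ge\|P^{(j)}-P_t\|-\|P^{(j)}-P_{0,t}\|.$$

For each fixed $j$, inequality (3) then yields

$$\limsup_n\frac1nE\sum_t\|P_t-P_\infty\|\le2\|P^{(j)}-P_\infty\|.$$

Since $\mathcal M_0$ is dense, the left side is zero.

Continuity and boundedness of $\phi_P$ imply continuity of $\Psi$, $\Sigma$ and $w$ at $P_\infty$. Writing $v_\infty=v(P_\infty)$, we get $\bar v_n\to v_\infty$ in probability, and

$$\frac1nE\sum_tP_{0,t}|v_t\phi_t-v_\infty\phi_{P_\infty}|^2\le\frac1nE\sum_t\big\{P_\infty|v_t\phi_t-v_\infty\phi_{P_\infty}|^2+C\|P_{0,t}-P_\infty\|\big\}\to0.$$

By orthogonality of martingale differences, we may replace $v_t\phi_t$ by $v_\infty\phi_{P_\infty}$ in the martingale term of (2). This gives the expansion in (iii). The average conditional covariance of its terms tends to $\Sigma(P_\infty)$, which gives the normal limit. The statement about the variance follows from $\bar w_n\to w(P_\infty)$. $\square$

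### 3.4 Several learners and doubly robust parameters

Given countably many learners, we may mix their distributions $\pi$ with weights $2^{-i}$. This adds $i\log2$ to the right side of (3). One forecaster therefore satisfies Theorem 1 for all the learners, with $C$ depending also on $i$. The same device handles doubly robust parameters.

**Corollary 1** *Suppose that (A1)–(A5) hold, and that (A3)–(A5) also hold with the roles of $Q$ and $G$ exchanged, for pseudometrics $d'_P\le d'$. Suppose that*

$$|R(Q,G;P)|\le Bd_P(Q,Q(P))\,d'_P(G,G(P)).$$

*Let the data be i.i.d. from a distribution $P_0\in\mathcal M$ at which the continuity condition in (iii) holds. Take a learner of $Q$, a learner of $G$, and any predictable estimators $(\check Q_t,\check G_t)$ computed from the observed data. Put*

$$J_n=1+E\sum_{t\le n}d_{P_0}(\check Q_t,Q_0)^2,\qquad J_n'=1+E\sum_{t\le n}d'_{P_0}(\check G_t,G_0)^2.$$

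*One forecaster makes $\psi_n^v$ efficient whenever the learner of $Q$ satisfies (1), or the learner of $G$ satisfies (1), or $J_nJ_n'=o(n)$.*

**Proof.** Mix the tests for the two learners, which covers the first two cases. Add the two tests of type 1 in which $q$ is replaced by $\check Q_t$ and, with the roles exchanged, by $\check G_t$. Step 1 then bounds the expected cumulative squared errors of $Q_t$ and $G_t$ by $CJ_n$ and $CJ_n'$. In the third case, the Cauchy–Schwarz inequality gives $E\sum_t|R_t|=o(\sqrt n)$. Since $R_t$ is bounded, this is all that Steps 3 and 4 need. $\square$

The user need not know which case applies. In particular, the usual product condition on the observed data remains sufficient.

## 4 Example: the counterfactual mean under a dynamic treatment

Let $O=(W_1,A_1,\ldots,W_\tau,A_\tau,Y)$ with $Y\in[0,1]$, and write $\bar W_s=(W_1,\ldots,W_s)$. Let $I_s$ indicate that $A_1,\ldots,A_s$ follow a given deterministic rule, with $I_0=1$. Starting from $Q_{\tau+1}=Y$, define

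$$Q_s^P=E_P(Q_{s+1}^P\mid\bar W_s,I_s=1),\qquad g_s^P=P(I_s=1\mid\bar W_s,I_{s-1}=1).$$

The parameter is $\Psi(P)=PQ_1^P$. Put $h_0=1$ and $h_s=I_s/(g_1\cdots g_s)$. The nonparametric efficient influence curve (Bang and Robins, 2005) corresponds to

$$\phi(Q,G)=Q_1+\sum_{s=1}^\tau h_s(Q_{s+1}-Q_s).$$

Let $\mathcal M$ consist of all $P$ with $dP/d\mu\le1/\delta$, $g_s^P\ge\delta$ and $\mathrm{Var}_P(Y\mid\bar W_\tau,I_\tau=1)\ge\delta$. Each constraint is a family of linear inequalities in $P$. For the last one, these are $P[I_\tau b\{(Y-c)^2-\delta\}]\ge0$ for bounded functions $b\ge0$ and $c$ of $\bar W_\tau$. Thus (A1) holds. Condition (A2) holds because $h_s\le\delta^{-\tau}$ and $\Sigma(P)\ge\delta Ph_\tau^2\ge\delta$.

Let $\mathcal Q$ contain all $\tau$-tuples of functions with values in $[0,1]$, and put

$$d_P(Q,Q')^2=\sum_sPI_{s-1}(Q_s-Q_s')^2,\qquad d(Q,Q')^2=\delta^{-1}\sum_s\mu(Q_s-Q_s')^2.$$

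The simulator draws covariates from $\mu$ and returns them with the values $Q_s(\bar W_s)$ plus independent standard normal errors. Then (A5) holds, and the learner can be any regression algorithm, applied once for each $s$ and truncated to $[0,1]$.

Iterated conditioning gives $P\phi(Q^P,G)=\Psi(P)$. Summation by parts and conditioning give

$$\phi(Q,G)-\phi(Q',G)=\sum_s(h_{s-1}-h_s)(Q_s-Q_s'),$$

$$R(Q,G;P)=\sum_sP\,h_{s-1}(1-g_s^P/g_s)(Q_s-Q_s^P).$$

These identities imply (A3) and the product bound in Corollary 1.

For (A4), put $e=Q'-Q$, $u=Q'-Q^P$ and $\bar Q=(Q+Q')/2$, so that $e_{\tau+1}=u_{\tau+1}=0$. Define

$$L(Q,Q')=\sum_s(2/\delta)^sI_se_s(\bar Q_{s+1}-\bar Q_s).$$

This is antisymmetric and has norm at most $Cd_P(Q,Q')$. Since $\bar Q-Q^P=u-e/2$,

$$PL(Q,Q')=\sum_s(2/\delta)^sPI_s\big\{\tfrac12e_s(e_s-e_{s+1})+e_s(u_{s+1}-u_s)\big\}.$$

We have $e_s(e_s-e_{s+1})\ge(e_s^2-e_{s+1}^2)/2$ and $PI_se_s^2\ge\delta PI_{s-1}e_s^2$. Hence

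$$PL(Q,Q')\ge\tfrac14d_P(Q,Q')^2-Cd_P(Q,Q')\,d_P(Q',Q^P),$$

which implies (A4).

With the roles exchanged, we use the same distances and simulator for $G=(g_s)$, with values in $[\delta,1]$. The function $\phi$ is Lipschitz in $G$, and (A4) holds for differences of the loss $\sum_sI_{s-1}(I_s-g_s)^2$.

It remains to check the continuity condition in (iii). Let $Z\in[0,1]$, let $I$ be an indicator, and put $z_P(X)=E_P(Z\mid X,I=1)$. With $\sigma=\mathrm{sign}(z_P-z_{P_\infty})$,

$$P_\infty I|z_P-z_{P_\infty}|=(P_\infty-P)\{I\sigma(z_P-Z)\}\le2\|P-P_\infty\|.$$

Thus $I_{s-1}g_s^P$ converges in $L^1(P_\infty)$. By positivity and backward induction, so does $I_{s-1}Q_s^P$. Boundedness then gives the continuity of $\phi_P$ at every $P_\infty\in\mathcal M$.

Consequently, if the regression algorithm satisfies (1) at the true sequential regressions, the interval $\psi_n^w\pm1.96/(\sqrt n\,\bar w_n)$ has asymptotic coverage 95%. This holds under every unknown adaptive treatment mechanism that keeps $P_{0,t}$ in $\mathcal M$. With i.i.d. data, efficiency follows from (1) for either the regressions or the treatment mechanism.

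**A nonlinear parameter.** Take $\tau=1$ and $\Psi(P)=P\chi(Q_1^P)$, where $\chi$ is twice continuously differentiable and $\chi'>0$ on $[0,1]$. Then $\phi=\chi(Q_1)+\chi'(Q_1)h_1(Y-Q_1)$. This parameter is in general not doubly robust. Taylor's formula gives (A3), the other conditions follow as above, and Theorem 1 applies.

## 5 Sharpness of the conditions

All three lower bounds hold in the simplest case of the example.

**Theorem 4**

**Definitions:** *Let $\tau=1$, let $Y$ be binary, and let $g$ and $Q$ take values in $[1/4,3/4]$. The data are i.i.d. An estimator $T_n$, online or not, is called root-$n$ normal on a family of distributions if, at every member $P$,*

$$\sqrt n(T_n-\Psi(P))\Rightarrow N(0,\sigma_P^2)\quad\text{for some }0<\sigma_P<\infty.$$

*In (a) and (c) the covariate distribution is known and $d$ is its $L^2$ distance. The simulator $\Gamma_q$ draws $W$ from it, together with a Bernoulli response with mean $q(W)$. Conditions (A1)–(A5) then hold.*

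**Conclusion:**

*(a) There are a family and a learner with $\Lambda_N=O(\sqrt N/\log N)$ uniformly over the family, such that no estimator is root-$n$ normal on it.*

*(b) There are a family, in a model satisfying (A1)–(A4), and a learner whose expected cumulative squared error on the observed data is $O(\log^3N)$, such that no estimator is root-$n$ normal on the family.*

*(c) Suppose that there are pseudorandom functions secure against circuits of polynomial size. Then there are a family and a polynomial-time learner with $\Lambda_N=O(N^{1/4})$, such that no polynomial-time estimator is root-$n$ normal on the family.*

By (a), the logarithm in (1) cannot be removed, so the rate $o(n^{-1/4})$ for $Q$ alone is not sufficient. By (b), the rate cannot be measured on the observed data instead of simulated data. The reason is that a learner could then read $Q_0$ from the covariates. In (c), Theorem 1 supplies an efficient estimator, but no fast one exists.

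## 6 Discussion

On a convex model, the remainder assumption for the online one-step estimator follows from a rate for one nuisance function, attained by an arbitrary algorithm at the true function. The same forecasts supply weights that remove the variance stabilization assumption.

The result has limits. Van der Laan and Lendle allow nonconvex models, whereas our forecaster needs convexity and the known bounds of Section 2. For designs that do not converge we prove normality at rate $\sqrt n$, but not optimality of the variance. The update (4) never revisits past data, but its state is a distribution over tests, and we do not propose it as a practical algorithm. Theorem 4(c) shows that a fast version must restrict the learner or the model. Which restrictions suffice remains open.

## Appendix

### Proof of Theorem 4

We use correlated perturbations of $g$ and $Q$ as in Robins et al. (2009), and the second moment method (Ingster and Suslina, 2003). A prior turns these into failure at a fixed distribution, as in Ritov and Bickel (1990).

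**The common construction.** The covariate has a label, which equals $k\in\{8,16,32,\ldots\}$ with probability $k^{-2}$ and equals $0$ otherwise. On label $0$, $g=Q=1/2$. When $A=0$, the outcome is a fair coin.

On label $k$, the rest of the covariate consists of independent random signs $x_{l,i}$, $i\le N_l$, for a finite set of levels $l$ belonging to that label. There we set

$$g=\tfrac12(1+s_k\alpha),\qquad Q=\tfrac12\{1+s_k(\beta-\theta_k)\},\qquad\alpha=\sum_l\lambda_lx_{l,i_l},\qquad\beta=\sum_l\epsilon_lx_{l,i_l}.$$

The unknowns are the $s_k\in\{0,1\}$ and the indices $i_l$. In each part the constants satisfy

$$0\le\epsilon_l\le\lambda_l,\qquad\sum_l\lambda_l\le\tfrac14,\qquad\theta_k=\sum_l\lambda_l\epsilon_l=k4^{-k}/64.$$

Put $n_k=k^216^k$ and $c=1/128$. Changing $s_k$ from $0$ to $1$ lowers $\Psi$ by exactly $c/\sqrt{n_k}$.

Give the unknowns independent uniform priors. Let $\psi_k^\circ$ be the value of $\Psi$ with $s_k$ set to zero, and let

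$$\mathcal E_k=\{T_{n_k}\le\psi_k^\circ-c/\sqrt{n_k}\}.$$

Suppose that $T_n$ is root-$n$ normal. For every member $P$,

$$P(T_n\le\Psi(P))\to\tfrac12,\qquad P(T_n\le\Psi(P)-c/\sqrt n)\to\Phi(-c/\sigma_P),$$

where $\Phi$ is the standard normal distribution function. By dominated convergence these limits hold in $L^1$ of the prior, and hence also after conditioning on events of prior probability $1/2$. Choose $M$ such that $\sigma_P\le M$ with prior probability at least $3/4$. Then

$$\Pr(\mathcal E_k\mid s_k=1)\to\tfrac12,\qquad\limsup_k\Pr(\mathcal E_k\mid s_k=0)\le\tfrac14+\tfrac12\Phi(-c/M)<\tfrac12.$$

To reach a contradiction, it suffices to show that

$$\Pr(\mathcal E_k\mid s_k=1)-\Pr(\mathcal E_k\mid s_k=0)\to0.\tag{9}$$

Fix the unknowns of the other labels. The likelihood ratio of one observation under $(s_k=1,(i_l))$, relative to $s_k=0$, equals $1$ off label $k$. On label $k$ it equals $1+(2A-1)\alpha+A(2Y-1)\zeta$, where

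$$\zeta=(1+\alpha)(\beta-\theta_k)=\sum_l(\epsilon_l-\theta_k\lambda_l)x_{l,i_l}+\sum_{l<m}(\lambda_l\epsilon_m+\lambda_m\epsilon_l)x_{l,i_l}x_{m,i_m}.$$

For two choices of indices, let $\Delta=\sum_l\lambda_l^21\{i_l=i_l'\}\le1/16$. Given the label, $E\alpha\alpha'=\Delta$ and $E\zeta\zeta'\le\Delta+2\Delta^2\le2\Delta$. The inner product of the two likelihood ratios is therefore at most $1+2k^{-2}\Delta$. For $n_k$ observations, the chi-squared divergence of the mixture under $s_k=1$ from the law under $s_k=0$ satisfies

$$1+\chi^2\le\prod_l\big\{1+N_l^{-1}\exp(2\cdot16^k\lambda_l^2)\big\}.\tag{10}$$

**Part (a).** Label $k$ has the levels $k<l\le2k$, with

$$N_l=2^{4^l},\qquad\epsilon_l=2^{-l}/8,\qquad\lambda_l=2^{l-2k}/8.$$

The right side of (10) is at most $\prod_{l>k}(1+e^{-4^l/2})\to1$, which proves (9).

To construct the learner, let $\mathcal Q_m$ be the finite set of functions obtained by deleting the terms with $l>m$ from $\beta$ and setting $s_k=0$ for $k\ge m$. Then $\log|\mathcal Q_m|\le C4^m$. The label containing level $l$ has probability at most $4/l^2$. Every $Q_0$ in the family is therefore within squared distance $C4^{-m}/m^2$ of $\mathcal Q_m$.

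Let $\varpi$ be the mixture, with weights $2^{-m}$, of the uniform distributions on the sets $\mathcal Q_m$. Let $\tilde Q_t$ be the posterior mean under $\varpi$ in the simulated experiment. The marginal likelihood is at least $\varpi(q)$ times the likelihood under any $q$. By Pinsker's inequality and the chain rule,

$$2E\sum_{t\le N}d(\tilde Q_t,Q_0)^2\le\inf_q\Big\{N\,\mathrm{KL}(\Gamma_{Q_0}\|\Gamma_q)+\log\frac1{\varpi(q)}\Big\}\le C\Big(\frac{N4^{-m}}{m^2}+4^m\Big).$$

Taking $4^m$ of order $\sqrt N/\log N$ proves (a).

**Part (b).** Give label $k$ a single level, with $\lambda=1/4$, $\epsilon=k4^{-k}/16$ and $2^{16^k}$ signs. Denote its index by $i_k$. Add an independent covariate that equals $(k,s_k,i_k)$ with probability $1/(kn_k)$ for each $k$, and equals $0$ otherwise.

The convex hull of these covariate distributions has uniformly integrable densities. Indeed, for each $k$ the new covariate has finitely many possible values, whose total probability is fixed and summable over $k$. Hence (A1)–(A4) hold for the model with covariate distribution in this hull and $g,Q\in[1/4,3/4]$.

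On label $k$, the learner predicts $1/2$ until it has seen $(k,s_k,i_k)$, and predicts the true function afterwards. Until then, its squared error on that label is at most $16^{-k}$. Its expected cumulative squared error is thus at most

$$\sum_k16^{-k}\min(N,kn_k)=\sum_k\min(N16^{-k},k^3)=O(\log^3N),$$

since $k$ runs over powers of two.

The value $(k,s_k,i_k)$ occurs among $n_k$ observations with probability at most $1/k$. If it is replaced by $k$ wherever it occurs, then (10) applies, and its right side tends to one. This proves (9).

**Part (c).** The assumption provides functions $F_i:\{0,1\}^m\to\{-1,1\}$ with keys $i\in\{0,1\}^m$, computable in polynomial time. For a uniform key, every sequence of polynomial-size oracle circuits has vanishing advantage in distinguishing $F_i$ from a uniformly random function. Such families exist if there are one-way functions secure against polynomial-size circuits (Goldreich et al., 1986; Håstad et al., 1999).

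Use $\lambda$ and $\epsilon$ from (b), without the added covariate. On label $k$, the covariate now consists of a random sign $x_0$ and a uniform $x\in\{0,1\}^{10k}$. Replace the sign $x_{l,i_l}$ by $x_0F_{i_k}(x)$, where $i_k$ is a key of length $2^k$ and $x$ is padded with zeros.

For each bit of $(s_k,i_k)$, add two covariate values. At these, $g=1/2$, and $Q$ takes the values $(1/4,3/4)$ or $(3/4,1/4)$ according to the bit. The values added for $k$ are equally likely and have total probability $1/(kn_k)$, taken from label $0$. They do not change $\Psi$.

At time $t$, the learner estimates the bits by majority vote for each $k$ with $2^k\le t$, and plugs them in. Elsewhere it predicts $1/2$. This takes polynomial time. By a Chernoff bound, some bit for $k$ is wrong with probability at most

$$2^{k+1}\exp\{-c'(t-1)/(k^332^k)\},$$

for a constant $c'>0$. The expected number of times at which these bits are wrong or not yet estimated is therefore $O(k^432^k)$. Each such time contributes squared error $O(16^{-k})$. Using $\min(y,z)\le y^{1/4}z^{3/4}$, we get

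$$\Lambda_N\le C\sum_k\min(N16^{-k},k^42^k)\le CN^{1/4}\sum_kk^32^{-k/4}=O(N^{1/4}).$$

Finally, let $T_n$ run in time polynomial in the length of its input. With probability tending to one, the first $n_k$ observations contain none of the values added for $k$, and each has length $O(n_k)$. On this event, condition on the unknowns of the other labels, and on the positions and values of the observations outside label $k$. Build these and the threshold in $\mathcal E_k$ into a circuit.

With oracle access to $F_{i_k}$, a circuit of size polynomial in $2^k$ can generate the observations on label $k$ under $s_k=1$ and decide $\mathcal E_k$. Replacing the oracle by a random function thus changes the probability of $\mathcal E_k$ by $o(1)$, uniformly over the conditioning.

The strings $x$ are distinct except with probability at most $n_k^22^{-10k}\to0$. When they are distinct, the random function supplies independent signs. Averaging the likelihood ratio over these signs gives one, so the observations have their law under $s_k=0$. This proves (9). $\square$
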